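# A Family of Memory Gradient Methods for Nonconvex Functions with Few Large Hessian Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding a point with $\|\nabla f\|\le\epsilon$ takes of order $L\Delta/\epsilon^2$ gradients in the worst case, where $L$ bounds the Hessian eigenvalues from above and $\Delta$ bounds the initial gap. Suppose that at each point at most $r$ eigenvalues exceed $\ell$. No convexity or Lipschitz Hessian is assumed. For fixed $r$, known constants and $\epsilon^2\le\ell\Delta$, a memory gradient method needs only $O(L^{1-2^{-r}}\ell^{2^{-r}}\Delta/\epsilon^2)$ gradients. Each iteration also uses polynomially many function values, independently of the dimension. If the negative eigenvalues are unrestricted, no deterministic dimension-free method has a smaller order of gradient count. For $r=1$, a variant beats the gradient method polynomially even when function values are counted.

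**Key words.** Unconstrained optimization; Memory gradient method; Subspace search; Lipschitz constant; Worst-case complexity

## 1 Introduction

We study the problem
$$\min f(x),\quad x\in R^n, \tag{1.1}$$
where $f$ may be nonconvex and has gradient $g$. The aim is a point with $\|g(x)\|\le\epsilon$. A conjugate gradient method combines $g_k=g(x_k)$ with one stored direction:
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-g_k+\beta_kd_{k-1}. \tag{1.2}$$

In [1], Hu, Zhang and Shi joined the PRP and LS formulas for $\beta_k$ into one family. Following [2, 3], they scaled an Armijo-type search by an estimate of the Lipschitz constant $L$, and advised keeping that estimate small. Their analysis still relies on the true $L$. How small can the constant that governs the cost really be?

On a convex quadratic, conjugate gradients remove the $r$ largest eigenvalues at the price of $r$ iterations. On general nonconvex functions, the bound $O(L\Delta/\epsilon^2)$ of the gradient method cannot be improved [4]. Better bounds are known when negative curvature is small or the Hessian is Lipschitz [5]. Doikov, Stich and Jaggi [6] replaced $L$ by a bound on the $(r+1)$-th eigenvalue, and Liu et al. [7] exploited spectral decay. Both nonconvex results need a Lipschitz Hessian. Hollender and Zampetakis [8] obtained the order $1/\epsilon$ for $n=2$; see also [9] for fixed $n$.

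We assume only that, at each point, all Hessian eigenvalues are at most $L$ and at most $r$ of them exceed $\ell$. The eigenvectors may vary arbitrarily. For $0\le\ell\le L$ and $\epsilon^2\le L\Delta$, put
$$\Lambda=\max\Big\{\frac{\ell}{L},\ \frac{\epsilon^2}{L\Delta}\Big\}\in(0,1]. \tag{1.3}$$
Up to factors depending only on $r$, Theorem 3.1 shows that
$$\Lambda^{2^{-r}}\,\frac{L\Delta}{\epsilon^2} \tag{1.4}$$
gradients suffice, with $O(\Lambda^{-r-1})$ function values per gradient. For $\ell\le\epsilon^2/\Delta$ and $r=1,2,3,\dots$, this gives the orders $\epsilon^{-1},\epsilon^{-3/2},\epsilon^{-7/4},\dots$.

Theorem 4.3 shows that (1.4) is optimal among deterministic dimension-free methods for every $\ell>0$. Its examples have very large negative eigenvalues. For $r=1$, Theorem 3.3 bounds the total number of function values and gradients by $\Lambda^{1/4}L\Delta/\epsilon^2$, up to logarithms.

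Memory gradient methods go back to [10], and the use of distance penalties to Ekeland [11]. Grid searches on segments were used for stationary points in [8, 12]. The lower bound uses the resisting oracle of [13] and the chain technique of [4]. The main new tool is a nested family of penalties which turns $m$ unsuccessful searches into $m$ directions of large curvature.

## 2 New subspace search

Let $\lambda_1(x)\ge\lambda_2(x)\ge\cdots$ be the eigenvalues of $\nabla^2f(x)$, and let $r\ge1$.

**Assumption A:**

(a) $f\in C^2(R^n)$ and $f(x_0)-\inf f\le\Delta$.

(b) $\lambda_1(x)\le L$ for all $x$.

(c) For each $x$, at most $r$ of the $\lambda_i(x)$ exceed $\ell$.

Replacing $f$ by $(L/\epsilon^2)f(\epsilon x/L)$, we take $L=\epsilon=1$ in the algorithms and proofs. Then $\Lambda=\max\{\ell,1/\Delta\}$ and
$$f(y)\le f(x)+g(x)^T(y-x)+\tfrac12\|y-x\|^2. \tag{2.1}$$
Hence, if $\|g(x)\|>1$ and $P$ is $\frac12$-Lipschitz, the point $x^+=x-g(x)/(2\|g(x)\|)$ satisfies
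$$(f+P)(x^+)<(f+P)(x)-\tfrac18. \tag{2.2}$$

Set
$$\eta=\frac1{4(r+1)^2},\quad \kappa=\frac1{32},\quad R=\frac{\eta}{2\Lambda},\quad \delta_1=\frac{\eta^2}{4\Lambda},\quad p(\rho)=\begin{cases}\eta\rho-\Lambda\rho^2,&0\le\rho\le R,\\ \delta_1,&\rho\ge R.\end{cases}$$

The method stores affinely independent points $a_1,\dots,a_m$, called anchors. Let $A_j$ be the affine hull of $a_1,\dots,a_j$, and let $\rho_j(x)$ be the distance from $x$ to $A_j$. Orthonormalize $a_2-a_1,\dots,a_m-a_1$ in this order to get $e_1,\dots,e_{m-1}$, and put $t_i(x)=e_i^T(x-a_1)$. Thus $\rho_i^2=t_i^2+\rho_{i+1}^2$. Define $\Phi_0=f$ and
$$\Phi_j=f+p(\rho_1)-\eta\rho_1+\eta\Big(\sum_{i<j}i|t_i|+j\rho_j\Big),\quad 1\le j\le m. \tag{2.3}$$

The function $\Phi_j$ depends only on the first $j$ anchors. For $j\le r+1$, the penalty $\Phi_j-f$ has Lipschitz constant at most $\eta(1+j^2)\le\frac12$. Moreover,
$$\Phi_1-\Phi_0=p(\rho_1),\qquad \Phi_{j+1}-\Phi_j=\eta\big(j|t_j|+(j+1)\rho_{j+1}-j\rho_j\big)\ge\eta\rho_{j+1}. \tag{2.4}$$
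So $\Phi_j\ge\Phi_{j-1}$, with equality on $A_j$. Finally put
$$w_j=\Phi_{j-1}(a_j),\qquad s_j=w_j-w_{j+1},\qquad \delta_{j+1}=\eta\sqrt{s_j}/6. \tag{2.5}$$

**Algorithm:**

**Step0:** Set $m=1$, $a_1=x_0$, $k=0$.

**Step1:** Put $x_k=a_m$ and compute $g_k$. Stop if $\|g_k\|\le1$.

**Step2:** Let $E=A_m+\mathrm{span}\{g_k\}$ and $\Omega=\{x\in E:\rho_1(x)\le R+1\}$. Evaluate $f$ on a finite set $Y\subset E$ such that
$$\min_Y\Phi_i\le\min_\Omega\Phi_i+\kappa,\quad 0\le i\le m. \tag{2.6}$$

**Step3:** Let $j$ be the smallest index in $\{1,\dots,m\}$ with
$$\min_Y\Phi_{j-1}\le w_j-\delta_j+\kappa. \tag{2.7}$$
If there is none, let $j=m+1$.

**Step4:** Let $a_j$ be a minimizer of $\Phi_{j-1}$ on $Y$, and discard all later anchors. Set $m:=j$, $k:=k+1$, and return to Step 1.

For $r=1$ the set $E$ is at most a plane, and the step combines the gradient with one stored direction, as in (1.2).

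**Lemma 2.1.** *Under Assumption A, if $m\le r+1$, then (2.6) holds for a grid $Y$ of $O_r(\Lambda^{-r-1})$ points.*

**Proof.** Tile $E$ by cubes of diameter $\kappa$, and let $Y$ consist of the vertices of those that meet $\Omega$. Since $\dim E\le r+1$, the size is as stated. Each $x\in\Omega$ is a convex combination of the vertices of its cube. Averaging (2.1) gives a vertex $v$ with $f(v)\le f(x)+\kappa^2/2$. Each penalty changes by at most $\kappa/2$. ∎

Call the list of anchors *regular* if $m\le r+1$, the anchors are affinely independent, and
$$\rho_1(a_j)<R\quad(j\le m),\qquad s_j\ge3\kappa\quad(j<m), \tag{2.8}$$
$$\Phi_{j-1}(x)\ge w_j-\kappa\quad\text{for } x\in A_j,\ \rho_1(x)\le R+1,\ j\le m. \tag{2.9}$$
A list with one anchor is regular. If the list is regular and $\|g_k\|>1$, then $a_m^+\in\Omega$, and (2.2) gives
$$\min_\Omega\Phi_m<w_m-4\kappa. \tag{2.10}$$

**Lemma 2.2.** *Under Assumption A, if the list is regular, then Step 3 chooses $j\le r+1$.*

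**Proof.** Otherwise $m=r+1$ and (2.7) fails for every $j\le m$. Let $y$ minimize $\Phi_m$ on $\Omega$. By (2.6) and (2.10), for every $j\le m$,
$$\Phi_{j-1}(y)>w_j-\delta_j,\qquad \Phi_j(y)\le\Phi_m(y)<w_m\le w_j.$$
Subtracting and using (2.4), we get
$$\rho_1(y)<R,\qquad \rho_{j+1}(y)<\sqrt{s_j}/6\quad(j<m). \tag{2.11}$$
Thus $y$ is a local minimizer of $\Phi_m$ on $E$. The penalty is $\frac12$-Lipschitz, so the component of $g(y)$ parallel to $E$ has norm at most $\frac12$.

Fix $j<m$ and let $y'$ be the projection of $y$ on $A_j$. Then $\rho_1(y')\le\rho_1(y)$, and $\Phi_{j-1}(y)<w_m\le w_{j+1}$. By (2.8), (2.9) and (2.1),
$$\tfrac23s_j\le s_j-\kappa\le\Phi_{j-1}(y')-\Phi_{j-1}(y)\le\rho_j(y)+\tfrac12\rho_j(y)^2.$$
Since $\sqrt{s_j}>0.3$, we have $\sqrt{s_j}/6+s_j/72<\frac23s_j$. Therefore $\rho_j(y)>\sqrt{s_j}/6>\rho_{j+1}(y)$, which means $t_j(y)\ne0$.

By (2.9) and (2.10), $y\notin A_m$. So $\dim E=r+1$, and $A_m$ is a hyperplane of $E$. All of $|t_1|,\dots,|t_{m-1}|,\rho_m$ are therefore affine on $E$ near $y$. There we have
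$$\Phi_m(x)=f(x)-\Lambda\|x-a_1\|^2+\text{an affine function}.$$
The second-order necessary condition gives $v^T\nabla^2f(y)v\ge2\Lambda\|v\|^2$ for all $v$ parallel to $E$. Since $2\Lambda>\ell$, this contradicts Assumption A(c). ∎

**Lemma 2.3.** *Under Assumption A, Step 4 preserves regularity. If it replaces an existing anchor $a_j$, then $w_j$ decreases by at least $\delta_j/2$.*

**Proof.** Let $a$ be the new anchor and $w=\Phi_{j-1}(a)$. By (2.6) and (2.10), $w<w_m-3\kappa$. If $j\le m$, this and (2.7) give
$$w_j-w\ge\max\{3\kappa,\delta_j-\kappa\}\ge\delta_j/2.$$

Regularity is clear for $j=1$, so let $j\ge2$. Lemma 2.2 gives $j\le r+1$. Also $w<w_{j-1}-3\kappa$, so the new $s_{j-1}$ exceeds $3\kappa$.

The test (2.7) failed at index 1, so $f(a)>w_1-\delta_1$, whereas $\Phi_1(a)\le w<w_1$. Hence $p(\rho_1(a))<\delta_1$, that is, $\rho_1(a)<R$.

If $a\in A_{j-1}$, then (2.9) would give $w\ge w_{j-1}-\kappa$, which is false. So the new anchors are affinely independent. Finally, the new $A_j$ lies in $E$, so (2.6) gives (2.9). ∎

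## 3 Global convergence

**Theorem 3.1.** *Let Assumption A hold with $0\le\ell\le L$ and $\epsilon^2\le L\Delta$. The algorithm finds a point with $\|g\|\le\epsilon$ after at most*
$$144(r+1)^4\,14^r\,\Lambda^{2^{-r}}L\Delta/\epsilon^2$$
*gradient evaluations. With the grid of Lemma 2.1, each iteration uses $O_r(\Lambda^{-r-1})$ function values.*

**Proof.** One gradient is computed for each anchor ever created. Arrange these anchors in a forest. Those created at position 1 are the roots. An anchor created at position $j+1$ is a child of the anchor then at position $j$. By Lemmas 2.2 and 2.3, positions never exceed $r+1$.

The value of $f$ falls by at least $\delta_1/2$ from one root to the next. Since $\Lambda\Delta\ge1$, the number of roots is at most
$$1+2\Delta/\delta_1\le9\Lambda\Delta/\eta^2=144(r+1)^4\Lambda\Delta. \tag{3.1}$$

Fix an anchor at position $j\le r$. Let $s^{(1)},s^{(2)},\dots$ be the values of $s_j$ given by its successive children. Each child is created when (2.7) fails at index $j$, so $3\kappa\le s^{(i)}<\delta_j$. By Lemma 2.3 and (2.5),
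$$s^{(i+1)}\ge s^{(i)}+\frac{\eta}{12}\sqrt{s^{(i)}}\ge\Big(\sqrt{s^{(i)}}+\frac\eta{25}\Big)^2,$$
where we used $\sqrt{s^{(i)}}>0.3>\eta$. So the anchor has at most $25\sqrt{\delta_j}/\eta$ children.

Since $\delta_{j+1}\le\eta\sqrt{\delta_j}/6$, induction gives $\sqrt{\delta_j}\le\frac\eta2\Lambda^{-2^{-j}}$. Each tree therefore has at most
$$\prod_{j=1}^r\big(1+12.5\,\Lambda^{-2^{-j}}\big)\le14^r\Lambda^{2^{-r}-1}$$
nodes. Multiply this by (3.1). ∎

For $r=1$, the subspace search can be replaced by searches on segments. We use the following consequence of $\phi''\le1$: a grid of spacing at most $h$ that includes the endpoints minimizes $\phi$ on a segment to within $h^2/8$.

**Lemma 3.2.** *Let $D\ge2$, $0<\omega\le1/(32(1+\ln D))$, and $\phi''\le1$ on $[D/2,2D]$. Given $b_0$, one can use $O(\omega^{-5/2}\sqrt D)$ values of $\phi$ to find $b$ with $|b-b_0|\le\omega/400$ and a point $t^*$ that minimizes $\phi(t)+bt$ on $[D/2,2D]$ to within $\kappa$.*

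**Proof.** Keep an interval $I$ of slopes and an interval $T$ that contains all minimizers for all slopes in $I$. Start with the two intervals in the statement.

In each round let $b$ be the midpoint of $I$. Minimize $\phi(t)+bt$ on $T$ to within $e=\omega^2|I||T|$ by a grid, and call the result $t^*$. This uses $O(1+\omega^{-1}\sqrt{|T|/|I|})$ values. Stop if $e\le\kappa$.

A minimizer $t'$ for a slope $b'$ satisfies $(b'-b)(t'-t^*)\le e$. If $t^*$ lies in the left half of $T$, keep the slopes $b'\ge b+\omega|I|$ and the points $t\le t^*+\omega|T|$. Otherwise make the symmetric choice.

The length $|I|$ is multiplied by $\frac12-\omega$, and $|T|$ by at most $\frac12+\omega$. So $e$ falls by a factor of at least 4, and there are $O(1/\omega)$ rounds. The ratio $|T|/|I|$ grows by at most $(1+2\omega)/(1-2\omega)$ per round, so it remains $O(D/\omega)$. ∎

**Theorem 3.3.** *Let the assumptions of Theorem 3.1 hold with $r=1$. A deterministic method finds a point with $\|g\|\le\epsilon$ using*
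$$O\big(\Lambda^{1/4}\ln^{7/2}(2/\Lambda)\,L\Delta/\epsilon^2\big)$$
*function values and gradients in total. Of these, $O(\Lambda^{1/2}\ln(2/\Lambda)\,L\Delta/\epsilon^2)$ are gradients.*

**Proof.** If $\Lambda>1/64$, use the gradient method. Otherwise, within this proof, put
$$R=\frac1{64\Lambda},\qquad \omega=\frac1{32(1+\ln(1+R))},\qquad q(\rho)=\int_0^\rho\Big(\frac1{16}-\omega\ln(1+t)\Big)dt.$$
Then $\frac1{32}\le q'\le\frac1{16}$ on $[0,R]$.

The method runs in stages and stops whenever a computed gradient has norm at most 1. Place the origin at the starting point of a stage, and let
$$F(x)=f(x)-f(0)-\Lambda\|x\|^2,\qquad \Phi(x)=F(x)+q(\|x\|).$$
For the current point $x$, write $D=\|x\|$ and $s=-\Phi(x)$. The stage continues while $s+D/64<R/256$. Every move below increases $s$ and produces a point of norm at most $\max\{D+\frac12,3D\}\le R$. For $D\le R$,
$$f(x)-f(0)=-s-q(D)+\Lambda D^2\le-s-D/64.$$
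So a completed stage lowers $f$ by at least $R/256$, and there are $O(\Lambda\Delta)$ stages.

**Case (i).** $s<8$. Move to $x^+$. By (2.2), this happens at most 64 times per stage.

**Case (ii).** $s\ge\max\{8,2D^2\}$. Move to $2x$. Since $F(2x)\le2F(x)+D^2$ and $q(2D)\le2q(D)$, the value $s$ grows by a factor of at least $3/2$. This happens $O(1/\omega)$ times per stage.

**Case (iii).** $8\le s<2D^2$, so $D>2$. Let $u=x/D$. Apply Lemma 3.2 to $F(tu)$ with $b_0=q'(D)$, obtaining $b$ and $t^*$. For a point $y$ write $t=u^Ty$, $z=\|y-tu\|$ and
$$W(y)=F(y)+bt+z/8.$$
We may assume $W(t^*u)\le W(x)$, since otherwise we can take $t^*=D$.

For $D/2\le t\le2D$ we have $q(\|y\|)\le q(t)+z/16$ and $q''(t)\le-\omega/(3D)$. Hence
$$\Phi(y)-\Phi(x)\le W(y)-W(x)+\frac{\omega D}{400}-\frac{\omega(t-D)^2}{6D}-\frac z{16}. \tag{3.2}$$

If $|t^*-D|\ge D/4$, move to $t^*u$. Otherwise compute the gradient at $t^*u$. The function $W-f$ is $\frac12$-Lipschitz on the ball of radius $R$. By (2.2), the point $y_1=(t^*u)^+$ has a smaller value of $W$ than every point of the segment $[D/2,2D]u$. So $y_1$ lies off that segment. It belongs to the rectangle
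$$Q=\{D/2\le t\le2D,\ 0\le z\le D/4\}$$
in the half-plane that it determines with the line through $u$.

On $Q$ the function $W-F$ is affine. By Assumption A(c) and $2\Lambda>\ell$, $W$ has no interior local minimizer there. Its minimum on $Q$ is below $W(x)$ and is not attained on the side $z=0$. A grid of $O(\sqrt{D/\omega})$ points on the other three sides thus contains a point $y$ with $W(y)\le W(x)+\omega D/400$. Move to $y$.

In both alternatives, (3.2) shows that $s$ increases by at least $\omega D(\frac1{96}-\frac1{200})\ge\omega D/200$. The cost is at most one gradient and $O(\omega^{-5/2}\sqrt D)$ function values.

Moves of type (iii) with $2^i\le D<2^{i+1}$ occur only while $s<\min\{2^{2i+3},R\}$. Their number in a stage is therefore $O(\omega^{-1}\min\{2^i,R2^{-i}\})$. Summing over $i$ gives $O(\omega^{-1}R^{1/2})$ gradients and $O(\omega^{-7/2}R^{3/4})$ function values per stage. Multiply by the number of stages. ∎

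## 4 Worst-case examples

We build a piecewise smooth function whose gradients reveal one coordinate at a time. We then smooth it without creating further large eigenvalues. In this section $C$ denotes constants that depend only on $r$, and $o(1)$ refers to $\gamma\to0$, uniformly in $x$.

Let $h$ be a function on the orthant $R^N_+$, equipped with a vector field $G$. A *smoothing* of $h$ is a family of $C^2$ functions $h^\gamma$, nondecreasing in each variable, with $h^\gamma\to h$ uniformly and $\nabla h^\gamma\to G$ pointwise. For a maximum $h=\max_ch_c$, we let $G$ be the field of the first piece that attains the maximum. Call a piece *relevant* at $x$ if $h_c(x)>h(x)-\frac12$.

**Lemma 4.1.** *Let $h_1,\dots,h_J$ have smoothings whose Hessians are uniformly bounded below. Then $h=\max_ch_c$ has a smoothing with $\nabla h^\gamma=\sum_c\theta_c\nabla h_c^\gamma$, where the $\theta_c(x)$ are convex weights. For each fixed $\nu\ge0$,*
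$$\nabla^2h^\gamma+\nu\nabla h^\gamma(\nabla h^\gamma)^T\succeq\sum_{c\ \mathrm{relevant}}\theta_c\big(\nabla^2h_c^\gamma+\nu\nabla h_c^\gamma(\nabla h_c^\gamma)^T\big)-o(1)I. \tag{4.1}$$

**Proof.** Reindex the families so that $|h_c^\gamma-h_c|\le\gamma^2$. Put
$$h^\gamma=\gamma\ln\sum_c\gamma^c\exp(h_c^\gamma/\gamma),$$
and let $\theta_c$ be the normalized summands. At each fixed point, the weight of the first maximal piece tends to 1. The weights of irrelevant pieces tend to 0 uniformly. The Hessian equals $\sum_c\theta_c\nabla^2h_c^\gamma$ plus $1/\gamma$ times the covariance matrix of the gradients. This gives (4.1) once $1/\gamma\ge\nu$. ∎

Say that $G$ has the *chain property* if, for every $k\ge0$,
$$x_i=0\ \text{ for all } i>k\quad\Longrightarrow\quad G_i(x)=0\ \text{ for all } i>k+1.$$

**Lemma 4.2.** *Let $H_0\ge1$, $N_0=1$, $H_{j+1}=10H_j^2$ and $N_{j+1}=\lfloor H_j\rfloor N_j$. For $0\le j\le r$ there is a function $B_j(y,z)$ on $R_+^{N_j}$, with last variable $z$, a field $G$ and a smoothing, such that:*

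*(a) $0\le B_j\le H_j+z$, $\|G\|\ge2^{-j}$, and $G$ has the chain property;*

*(b) $\|\nabla B_j^\gamma\|\le C\sqrt{H_j}$ and $\nabla^2B_j^\gamma\succeq-CI$;*

*(c) all but at most $j$ eigenvalues of $\nabla^2B_j^\gamma$ are at least $-o(1)$.*

**Proof.** Take $B_0(z)=z$. Suppose $B_j$ is given, and write $H=H_j$ and $J=\lfloor H\rfloor$. We need three auxiliary functions.

First, let $\chi(z)=H\chi_0(z/H)$. Here $\chi_0$ is a fixed $C^2$ function with $0\le\chi_0'\le1$, equal to $u$ for $u\le1$ and constant for $u\ge2$.

Second, fix a convex $C^2$ function $\zeta$ with $\zeta(u)=\max\{u,0\}$ for $|u|\ge1$. Put $\mu(a,b)=b-H\zeta((b-a)/H)$. Then
$$\min\{a,b\}-H\le\mu(a,b)\le\min\{a,b\},$$
with equality on the right if $|a-b|\ge H$. The partial derivatives of $\mu$ are nonnegative and sum to 1. Its Hessian is negative semidefinite of rank at most one.

Third, fix a nonincreasing $C^1$ function $S$ with bounded derivative and $S(u)\ge600(1+|u|)$ for $u\le5$. Choose it constant on $[-4,\infty)$ and on each $[-10i-4,-10i+4]$, $i\ge1$. Define $\phi$ by
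$$\phi(H/2)=5H,\qquad \phi'=\sqrt{H\,S(\phi/H)}.$$
Then $\phi'\ge1$, and $\phi''=\frac12S'(\phi/H)$ is bounded. Hence $\phi'\le CH$ on $[0,\infty)$. The distance needed to climb from $-10H^2$ to $5H$ is
$$\sqrt H\int_{-10H}^5S(u)^{-1/2}du\le\frac{12H}{\sqrt{600}}<\frac H2.$$
Thus $\phi(0)\le-10H^2$.

Take consecutive blocks of variables $(y^c,z_c)\in R_+^{N_j}$, $1\le c\le J$. Put $b_c=B_j(y^c,\chi(z_c))\in[0,3H]$ for $c<J$, and $b_J=B_j(y^J,z_J)$. With $v_c=10(c-1)H$, define
$$h_1=b_1,\qquad h_c=v_c+\mu(\phi(z_{c-1}),b_c)\quad(c\ge2),\qquad B_{j+1}=\max_ch_c.$$
Fields and smoothings are given by the chain rule and Lemma 4.1.

*Property (a).* The bounds on the values are immediate. For $c\ge2$, a piece with $z_{c-1}=0$ is negative, so it is not maximal. This gives the chain property by induction.

If $c<J$ and $z_c\ge H/2$, then $h_{c+1}\ge v_c+9H$, so piece $c$ is irrelevant. Thus $\chi$ acts as the identity in every relevant piece. The field of a maximal piece $c\ge2$ is then a convex combination of two orthogonal vectors, of norms at least $1$ and $2^{-j}$. Its norm is at least $2^{-j-1}$. For $c=1$ the bound is inherited.

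*Property (b).* Call piece $c$ *closed* at $x$ if $c\ge2$ and $\phi(z_{c-1})\le-2H$, and *open* otherwise. For a closed piece and small $\gamma$, we have $h_c^\gamma=v_c+\phi(z_{c-1})$ near $x$. For an open piece $c\ge2$, we have $\phi''=0$ and $\phi'=\sqrt{HS(0)}$. The rank-one term from $\mu$ then has norm at most $(C/H)(C\sqrt H)^2$.

So every piece has Hessian $\succeq-CI$ and gradient norm at most $CH$. Lemma 4.1 gives (b).

*Property (c).* Fix $x$ and distinguish two cases.

Case (i). All relevant pieces are closed. With $\nu=\sup|\phi''|$, each term of the sum in (4.1) is positive semidefinite. So all but one of the eigenvalues of $\nabla^2B_{j+1}^\gamma$ are at least $-o(1)$.

Case (ii). Some relevant piece $c$ is open. Every open piece $i$ has $h_i\ge v_i-3H$, and every piece $i<J$ has $h_i\le v_i+3H$. If $c=J$, no other piece is relevant. If $c<J$, every other relevant piece $i$ satisfies $|h_i-v_c|<4H$. It is therefore closed, and $\phi''(z_{i-1})=0$ by the choice of $S$.

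Hence (4.1) with $\nu=0$ gives $\nabla^2B_{j+1}^\gamma\succeq\theta_c\nabla^2h_c^\gamma-o(1)I$. The matrix $\nabla^2h_c^\gamma$ is a multiple of $\nabla^2B_j^\gamma$, with factor in $[0,1]$, plus a matrix of rank at most one. This proves (c). ∎

**Theorem 4.3.** *For each $r\ge1$ there is $c_r>0$ with the following property. Let $0<\ell\le L$ and $\epsilon^2\le L\Delta$, let $M$ be any integer, and let $n$ be sufficiently large. Suppose a deterministic method returns a point with $\|g\|\le\epsilon$ for every $f$ on $R^n$ satisfying Assumption A, using at most $M$ function values and gradients. Then for some such $f$ it computes at least*
$$c_r\,\Lambda^{2^{-r}}L\Delta/\epsilon^2$$
*gradients, counting the one at the returned point.*

**Proof.** Take $x_0=0$. The numbers $H=H_r$ and $K\ge1$ are chosen below.

*Joining $K$ blocks.* Take consecutive blocks $(y^k,z_k)\in R_+^{N_r}$, $1\le k\le K$, and define $\chi$ with the present $H$. Put
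$$\sigma(z)=10H-20H\max\{1-z/H,0\}^3,\qquad q_k=\sum_{i<k}\sigma(z_i).$$
Let $\Theta$ be the maximum of the pieces
$$h_k=q_k+B_r(y^k,\chi(z_k))\quad(k\le K),\qquad h_{kl}=\tfrac12(q_k+q_l)+4H\quad(k<l\le K).$$
Then $q_k\le h_k\le q_k+3H$ and $0\le\Theta\le10HK$.

If $z_{l-1}=0$, then $q_l=q_{l-1}-10H$. It follows that $h_l<h_{l-1}$ and $h_{kl}<\max\{h_k,h_{l-1}\}$. So the field $G$ of $\Theta$ has the chain property.

From now on fix $z_K=0$, leaving $N=KN_r-1$ variables. A relevant piece $h_k$ has $z_k<H$, since otherwise $h_{k+1}\ge q_k+10H$. So $\|G\|\ge2^{-r}$ when such a piece is selected.

If $h_{kl}$ is maximal, then $q_l-q_k\le8H$. Hence $\sigma(z_i)\le8H$ for some $k\le i<l$, which gives $\sigma'(z_i)/2\ge6$. Thus $\|G\|\ge2^{-r}$ in all cases. If $x_N=0$, the chain property shows that this remains true after the $z_K$ component is dropped.

Since $h_{kl}\ge\frac12(h_k+h_l)+H$, at most one piece $h_k$ is relevant at any point. Also $\sigma''\ge-120/H$ on $[0,\infty)$. By Lemmas 4.1 and 4.2, $\nabla^2\Theta^\gamma\succeq-C_1I$ for some $C_1\ge120$ depending only on $r$. All but $r$ of its eigenvalues are at least $-120/H-o(1)$. For $K=1$ the term $120/H$ is absent.

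*Scaling.* Choose $\alpha,\beta>0$ with $\alpha\beta=2^{r+1}$ and $\alpha\beta^2=1/(2C_1)$. Let $H_*=10^{2^r-1}$. If $\Delta<20\alpha H_*$, the theorem holds for small $c_r$. Otherwise set
$$H=\min\Big\{\max\{1/\ell,H_*\},\ \frac\Delta{20\alpha}\Big\},\qquad K=\Big\lfloor\frac\Delta{20\alpha H}\Big\rfloor.$$
Then $H_0=(10H)^{2^{-r}}/10$ satisfies $1\le H_0\le C\Lambda^{-2^{-r}}$. Since $N_r\ge H/(20^rH_0)$,
$$N+1=KN_r\ge c_r\Lambda^{2^{-r}}\Delta. \tag{4.2}$$

On $R^N$ define
$$\hat f(x)=-\alpha\,\Theta(\beta|x_1|,\dots,\beta|x_N|),\qquad \hat g_i(x)=-\alpha\beta\,\mathrm{sgn}(x_i)\,G_i(\beta|x_1|,\dots,\beta|x_N|),$$
with $\mathrm{sgn}(0)=1$. The field $\hat g$ has the chain property, and $\|\hat g(x)\|\ge2$ when $x_N=0$.

To smooth $\hat f$, replace $\Theta$ by $\Theta^\gamma$ and $|t|$ by $\sqrt{(t+\tau)^2+\tau^4}$. The latter function is convex, and its derivative lies in $[-1,1]$ and tends to $\mathrm{sgn}(t)$ as $\tau\downarrow0$. As $\Theta^\gamma$ is nondecreasing, the resulting Hessian is $\preceq-\alpha\beta^2D\,\nabla^2\Theta^\gamma D$ for a diagonal matrix $D$ with $\|D\|\le1$.

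Its eigenvalues are therefore at most $\frac12$. All but $r$ of them are at most $\ell/2+o(1)$, because $K\ge2$ implies $H\ge1/\ell$. The values lie in an interval of length $\Delta/2+o(1)$.

*The resisting oracle.* Let $n\ge M+N$. Run the method and choose orthonormal vectors $u_1,\dots,u_N$ as it proceeds. At its $k$-th request for a gradient, $k\le N$, choose $u_k$ orthogonal to all points queried so far, including the current one. If the run ends earlier, choose the remaining vectors in the same way. Write $U=(u_1,\dots,u_N)$.

Answer each request with $\hat f(U^Tx)$ or $U\hat g(U^Tx)$. Vectors chosen later are orthogonal to $x$. By the chain property, each answer thus depends only on vectors already chosen. The first $N$ gradient answers have $u_N^Tx=0$, so their norms are at least 2.

Let $X$ be the finite set of points queried in the first $M$ requests. Take $\gamma$ small, then $\tau$ small, and compose the smoothed function with $U^T$. Its values and gradients on $X$ are arbitrarily close to the answers given.

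For each point of $X$, fix a smooth bump function equal to 1 near that point, with disjoint compact supports. Add each bump multiplied by the affine function that corrects the value and gradient there. The correction tends to zero in the $C^2$ norm. Since $\ell>0$, the corrected function $f$ satisfies Assumption A.

This $f$ reproduces every answer exactly, so the method has the same run on it. It needs at least $N+1$ gradients, and (4.2) completes the proof. ∎

## 5 Conclusions

For fixed $r$ and $\epsilon^2\le\ell\Delta$, the deterministic dimension-free gradient count under Assumption A is governed by $L^{1-2^{-r}}\ell^{2^{-r}}$ in place of $L$. Each additional large eigenvalue halves the exponent of the possible saving. For one large eigenvalue, a polynomial saving remains when function values are counted too.

The methods use known constants, and we make no claim about their practical speed. The lower bound relies on unrestricted negative curvature. It remains open whether (1.4) is optimal when also $\nabla^2f\succeq-LI$, and whether the exponent $1/4$ in Theorem 3.3 can be improved.
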